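# Limits of linear threshold predictions for on-line learning of disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A direct algorithm for $k$-literal monotone disjunctions over $n$ variables keeps a weight for every disjunction and needs only about $1.44\,k\ln(n/k)$ mistakes. Normalized Winnow keeps $n$ weights, predicts with a thresholded dot product, and makes at most $e\,k\ln(n/k)$ mistakes. We show that most of this gap is caused by the form of the prediction alone. When $k$ and $n/k$ are sufficiently large, every deterministic algorithm that predicts with linear threshold functions can be forced to make $2.46\,k\ln(n/k)$ mistakes, whatever its update rule, time and memory. If the target may miss $A$ positive examples, we obtain a tight result: for $1<a\le2$, the best bound of the form $aA+b\,k\ln(n/k)$ for such algorithms has $b=a/\ln a$, and Normalized Winnow attains it. We also separate these algorithms from the direct Weighted Majority algorithm under general attribute errors. No complexity assumptions are used.

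*Keywords:* On-line learning; Mistake bounds; Lower bounds; Winnow; Linear threshold functions

## 1. Introduction

We ask how few mistakes an on-line learner of $k$-literal monotone disjunctions over $n$ variables can make if it has to predict with a thresholded dot product.

Helmbold, Panizza and Warmuth [7] distinguish *direct* algorithms, which hold a weight for every disjunction, from *indirect* algorithms, which hold $O(n)$ weights. They derive indirect algorithms from Bayesian models whose posteriors factor. On the disjunction problem each of these algorithms predicts with a linear threshold function, although its coefficients may be complicated functions of the stored weights. The same is true of Winnow [9], of Naive Bayes, and of the algorithm of Littlestone and Mesterharm [11].

The best noise-free bound in [7] is $e\,k\ln(n/k)$, for Normalized Winnow. A similar bound is credited there to Littlestone. The direct Halving algorithm has leading constant $1/\ln2\approx1.44$ in place of $e$. The authors of [7] expect that some of their analysis can be tightened, and one may hope that a better model or a better update would close the gap.

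We show that, for large $k$ and $n/k$, the bound $e\,k\ln(n/k)$ cannot be improved by even ten percent as long as the predictions are deterministic linear threshold functions. The learner may store the whole version space and spend unlimited time choosing its next hypothesis.

The method also applies to bounds of the form $aA+b\,k\ln(n/k)$, where $A$ counts the attribute errors of the target. If errors occur only on positive examples and $1<a\le2$, then Normalized Winnow has exactly the optimal $b$. The following table lists values of $b$ in the limit of large $k$ and $n/k$. The middle column is new.

| Setting | Attained by a direct algorithm | Lower bound for linear threshold algorithms | Attained by Normalized Winnow |
|---|---|---|---|
| No errors | $1.44\ldots$ | $2.46$ | $e=2.71\ldots$ |
| One-sided errors, $a=2$ | $2.07\ldots$ | $2/\ln2=2.88\ldots$ | $2/\ln 2$ |
| Attribute errors, $a\downarrow2$ | $\sim1/(a-2)$ | $\sim1.5/(a-2)$ | $\sim2/(a-2)$ |

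The closest earlier result is Littlestone's lower bound $k\lfloor\log_2(n/k)\rfloor$ [9]. Auer and Warmuth [2] give lower bounds with attribute errors, and Sabato et al. [14] determine the optimal order of growth for a larger class of sparse classifiers. These bounds apply to all learners, so they cannot separate direct from indirect ones. Kivinen, Warmuth and Auer [8] prove a much larger lower bound, but only for additive updates. Maass and Turán [13] study the general effect of restricting a learner's hypotheses. Asking for all attainable pairs $(a,b)$ follows Vovk's treatment of expert advice [15]. We know of no earlier bound for arbitrary linear threshold learners of disjunctions whose leading constant exceeds that of Halving.

Our adversary separates two resources, the candidate disjunctions and the variables that occur in them. Sparse random positive examples use up the first faster than the second. Shortly before the candidates run out, many of them remain that share no variable. A direct algorithm would now finish quickly, but a dot product handles such a family badly, and the adversary collects a second series of mistakes on negative examples.

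Sections 2 and 3 give the model and the upper bounds. Section 4 develops the technique, and Section 5 applies it to the three settings in the table.

## 2. An overview of the model

A disjunction is identified with a vector $\boldsymbol d\in\{0,1\}^n$ having $k$ ones. Its value on $\boldsymbol x\in\{0,1\}^n$ is 1 exactly when $\boldsymbol d\cdot\boldsymbol x\ge1$.

A *linear threshold algorithm* chooses $\boldsymbol w_t\in\mathbb R^n$ and $\theta_t\in\mathbb R$ before trial $t$, as an arbitrary deterministic function of $n$, $k$ and the earlier examples. It then receives $\boldsymbol x_t$, predicts 1 if and only if $\boldsymbol w_t\cdot\boldsymbol x_t>\theta_t$, and is told the label $y_t$. We write $M$ for its number of mistakes.

An example $(\boldsymbol x,0)$ contributes $\boldsymbol d\cdot\boldsymbol x$ *attribute errors*. An example $(\boldsymbol x,1)$ contributes one if $\boldsymbol d\cdot\boldsymbol x=0$ and none otherwise. Their total is $A$. The errors are *one-sided* if no negative example contributes. This happens, for instance, when the labels come from a long disjunction and $\boldsymbol d$ retains $k$ of its literals.

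Let $1<a\le\infty$ and $b>0$. We call the pair $(a,b)$ *forced* if there is a constant $C$ with the following property. For all $k\ge C$, all $n\ge Ck$ and every linear threshold algorithm, there are a finite sequence of examples and a $k$-literal disjunction for which

$$M\ \ge\ aA+b\,k\ln(n/k). \tag{2.1}$$

The pair is *forced with one-sided errors* if the errors can also be taken to be one-sided. We use the convention $\infty\cdot0=0$, so $a=\infty$ is the noise-free case.

We write $[m]=\{1,\dots,m\}$. Relative entropy is denoted by $\mathrm{KL}(\cdot\|\cdot)$, and $\mathrm{kl}(u,s)$ is the relative entropy between Bernoulli distributions with means $u$ and $s$.

## 3. Upper bounds for direct and indirect algorithms

The bounds in this section are standard and are included for comparison. The first is the argument of [7, Appendix E], which uses Littlestone's measure of progress [10], with the error term retained.

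Normalized Winnow starts from $\boldsymbol w_1=(1/n,\dots,1/n)$ and has a fixed threshold $\theta$. After a mistake on $(\boldsymbol x,y)$ it multiplies each weight with $x_i=1$ by $\beta_y$ and renormalizes.

**Theorem 1.** *Let $1<a<\infty$, and set $\beta_0=0$, $\beta_1=a$ and $\theta=(\ln a)/(ak)$. If a $k$-literal disjunction has $A$ errors, all one-sided, then Normalized Winnow satisfies*

$$M\le aA+\frac a{\ln a}\,k\ln\frac nk. \tag{3.1}$$

**Proof.** The quantity $\mathrm{KL}(\boldsymbol d/k\,\|\,\boldsymbol w_t)$ starts at $\ln(n/k)$ and is nonnegative. A mistake on a negative example lowers it by $-\ln(1-\boldsymbol w_t\cdot\boldsymbol x_t)\ge\theta$. A mistake on a positive example with $A_t\in\{0,1\}$ errors lowers it by at least

$$(1-A_t)\frac{\ln a}k-(a-1)\theta=\theta(1-aA_t).$$

Hence $\theta(M-aA)\le\ln(n/k)$. □

The case $a=e$, $A=0$ is Theorem 10 of [7]. For general attribute errors, Theorem 9 of [7] gives $M\le aA+b\,k\ln(n/k)$ with any $a>2$ and $b=a/\ln(a-1)$.

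Direct algorithms have bounds $aA+b\ln\binom nk$, and $\ln\binom nk\sim k\ln(n/k)$ as $n/k\to\infty$. Halving has $b=1/\ln2$ when $A=0$. Weighted Majority [12] attains the pairs satisfying

$$2e^{-1/b}-1=e^{-a/b}. \tag{3.2}$$

For one-sided errors, multiply the weight of a disjunction by $\beta$ when it misses a positive example, and by 0 when it is wrong on a negative one. Predict 1 if more than a fraction $(1-\beta)/(2-\beta)$ of the weight does so. Every mistake divides the total weight by at least $2-\beta$. With $\beta=(3-\sqrt5)/2$ this gives $a=2$ and $b=1/\ln((1+\sqrt5)/2)<2.08$.

## 4. A technique for deriving lower bounds

The learner may change its weights and threshold freely. We first reduce the problem to small games in which the ratio of the threshold to the total weight is approximately known. We then construct strategies for these games.

### 4.1. Routines and the adversary

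Consider the array $\Omega=[K]\times[Q]$, with $K$ rows of $Q$ elements. A *transversal* is a set containing one element of each row.

A *$(p,q)$-routine* is a strategy for the following game, played for a fixed number $T$ of steps. The routine maintains a *live set* $U$, which starts as $\Omega$ and can only shrink. At each step it is shown an arbitrary probability vector $v$ on $U$. It must answer with a set $X\subseteq U$ and a label, in one of two ways:

- label 1, with $v(X)\le p$;
- label 0, with $v(X)\ge q$.

At the end it names a transversal $\Gamma\subseteq U$. Its number of errors $E$ is the number of sets labeled 1 that miss $\Gamma$, plus the sum of $|X\cap\Gamma|$ over the sets labeled 0. The routine is *one-sided* if that sum is always zero.

Fix $a$. We say that there are $K$-row $(p,q)$-routines *of rate $b$* if, for every sufficiently large $Q$, some such routine guarantees

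$$T-aE\ \ge\ bK\ln Q. \tag{4.1}$$

**Lemma 1.** *Let $b,s^*>0$, and let $[0,s^*)$ be covered by intervals $[s_j^-,s_j^+)$, $j\in[J]$. Suppose that*

1. *for some $K$ and every $j$ there are $K$-row $(s_j^-/K,\,s_j^+/K)$-routines of rate $b$;*
2. *there are one-row routines of rate $b$, with $p=s^*$, that use only the label 1.*

*Then $(a,b')$ is forced for every $0<b'<b$. If the routines are one-sided, it is forced with one-sided errors.*

**Proof.** Fix one $Q\ge2$ that is large enough for all the routines, and let $h=\lfloor\log_Q(n/k)\rfloor$. Form $k$ disjoint blocks of $Q^h$ variables. All other variables are always 0. Index the variables of each block by $[Q]^h$, and call the $h$ coordinates the *digits* of that block. At any time $K$ of the blocks are *working*.

The adversary interleaves many *runs* of the routines. A run of a $K$-row routine owns one digit of each working block, and its rows correspond to these blocks. A run of the one-row routine owns one digit of one block. No digit is ever assigned twice.

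A run maps each variable of its blocks to an element of its array. The block determines the row, and the value of the owned digit determines the element. A variable is *live* if every run that owns a digit of its block, finished or not, maps it into that run's live set.

At most one run is open for each interval, and at most one one-row run for each working block. Fig. 1 describes a trial.

---

Let $(\boldsymbol w,\theta)$ be the learner's hypothesis. If $\theta<0$, present the all-zero instance with label 0. Otherwise proceed as follows.

**Selection.** Put $w_i^+=\max(w_i,0)$. Let $W$ be the total $\boldsymbol w^+$-weight of the live variables in the working blocks. If $K\theta\ge s^*W$, select the one-row routine on the working block of least live $\boldsymbol w^+$-weight. Otherwise select the routine of an interval containing $K\theta/W$. If the corresponding run is not open, open one on unassigned digits.

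**Step.** Map the weights $\boldsymbol w^+$ of the live variables in the run's blocks to its array, and normalize them. If their sum is zero, use any probability vector on the live set. Let the run answer with $(X,y)$.

**Example.** Set to 1 the live variables that the run maps into $X$. If $y=0$, keep only those with positive weight. Present this instance with label $y$.

*Fig. 1. The adversary.*

---

Every trial is a mistake. This is clear if $\theta<0$. For the one-row routine, $\boldsymbol w\cdot\boldsymbol x\le s^*W/K\le\theta$. For interval $j$, label 1 gives $\boldsymbol w\cdot\boldsymbol x\le s_j^-W/K\le\theta$, and label 0 gives $\boldsymbol w\cdot\boldsymbol x\ge s_j^+W/K>\theta$.

It may be impossible to open a run because some block has no unassigned digit. In that case we retire this block and *abort* all open runs. To abort a run, we finish it on arbitrary probability vectors without presenting any examples. We then replace the block by a fresh one and repeat the selection. We stop when no fresh block is available.

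Each digit owned by a run receives a value from that run's transversal. Give the other digits arbitrary values. This specifies one variable per block, and $\boldsymbol d$ is the disjunction of these variables. They are live throughout. On a step with label 1, the variables of $\boldsymbol d$ that are set to 1 correspond exactly to $X\cap\Gamma$. On a step with label 0, they correspond to a subset of $X\cap\Gamma$. Thus $A$ is at most the total number of errors of the runs, and one-sidedness is preserved.

If the procedure never stops, it eventually presents only all-zero instances. Then $M$ grows while $A$ stays bounded, so we can abort the open runs after enough trials and obtain (2.1).

Otherwise more than $k-K$ blocks are retired, and all their digits are owned by runs. At most $k(J+K)$ runs are aborted. Each owns at most $K$ digits and has a bounded number of errors, which is zero if $a=\infty$. By (4.1), every other run contributes at least $b\ln Q$ per digit to $M-aA$. Therefore

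$$M-aA\ \ge\ b(k-K)h\ln Q-O(k)\ \ge\ b(k-K)\ln(n/k)-O(k),$$

with constants depending only on $a$, $b$ and the routines. This is at least $b'k\ln(n/k)$ when $k$ and $n/k$ are large. □

### 4.2. Creating and using disjoint transversals

Given sets $X_1,\dots,X_L\subseteq\Omega$, a transversal has a pattern in $\{0,1\}^K$ at each step, recording which of its elements lie in that step's set. Its *type* is the empirical distribution of these $L$ patterns. The next lemma produces many disjoint transversals of a prescribed type, using only sets of small weight.

**Lemma 2.** *Let $0<r<p\le1$. Let $\pi$ be a distribution on $\{0,1\}^K$ that has rational probabilities and is invariant under permutations of the coordinates. Let $\pi_j$ be its marginal on $j$ coordinates, and put $D_j=\mathrm{KL}(\pi_j\|\mathrm{Bernoulli}(r)^j)$. Suppose that $\ell>0$ and*

$$0<\gamma<\min\{1-\ell D_1,\ K-\ell D_K\}. \tag{4.2}$$

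*For all large $Q$ there is a strategy that answers $L=\ell\ln Q+O(1)$ adaptively chosen probability vectors on $\Omega$ with sets of weight at most $p$, and always ends with $\lceil Q^\gamma\rceil$ pairwise disjoint transversals of type $\pi$.*

The two terms in (4.2) are the resources mentioned in the introduction. If the sets are random with density $r$, then about $Q^{1-\ell D_1}$ elements of each row and about $Q^{K-\ell D_K}$ transversals have the right type. The proof, which must also deal with the adaptive weights, is in Appendix A.

**Lemma 3.** *Fix $0<q<1$, and suppose that the live set is a union of $N$ disjoint transversals. A routine can give*

$$\frac{\ln N}{-\ln(1-q)}-O(1)$$

*answers with label 0, each of weight at least $q$, while one of these transversals stays live and avoids all the answers.*

**Proof.** When $N_i$ transversals remain, answer with the union of the $\lceil qN_i\rceil$ heaviest and delete them from the live set. Then $N_{i+1}\ge(1-q)N_i-1$, so $N_i\ge(1-q)^iN-1/q$. □

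We will use $q=s/K$ with $s$ bounded. Lemma 3 then yields about $(K/s)\ln N$ mistakes from $N$ candidates, among which Halving would need only $\log_2N$.

### 4.3. Four routines

For $u,s>0$ let

$$\Delta(u,s)=u\ln(u/s)-u+s=\lim_{K\to\infty}K\,\mathrm{kl}(u/K,s/K).$$

This is positive unless $u=s$.

Let $\nu$ be a finitely supported distribution on the nonnegative integers, with mean $u>0$. It will describe how many variables of the target are on in a positive example. If $a=\infty$, we require $\nu(0)=0$. Put $\tau=\mathrm{KL}(\nu\|\mathrm{Poisson}(u))$. Then $\tau>0$, and expanding the logarithms gives

$$\mathrm{KL}(\nu\|\mathrm{Poisson}(s))=\Delta(u,s)+\tau. \tag{4.3}$$

Given $b>0$, we write $\lambda=1/b$ and $\beta=e^{-a\lambda}$, and define

$$F(s)=\lambda\bigl(1-a\nu(0)\bigr)-\Delta(u,s)-\Bigl(1-\frac\lambda s\Bigr)\tau. \tag{4.4}$$

**Lemma 4.** *Let $0<b'<b$ and $s>0$. Routines of rate $b'$ exist in each of the following cases.*

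*(a) If $s<1$ and $s+(1-s)\beta\ge e^{-\lambda}$: one-row routines with $p=s$ that use only the label 1.*

*(b) If $s\le\lambda$: for all large $K$, error-free $K$-row routines with $q=s/K$ that use only the label 0.*

*(c) If $a<\infty$ and $s(1-\beta)\le\lambda$: for all large $K$, $K$-row routines with $q=s/K$ that use only the label 0.*

*(d) If $F(s)\ge0$: for some $0<s^-<s<s^+$ and all large $K$, one-sided $K$-row $(s^-/K,s^+/K)$-routines.*

**Proof.** (a) Let $\eta=s/(s+(1-s)\beta)$, so that $\eta>s$. Then

$$0<\mathrm{kl}(\eta,s)=-\ln\bigl(s+(1-s)\beta\bigr)-a\lambda(1-\eta)\le\lambda\bigl(1-a(1-\eta)\bigr).$$

Replace $\eta$ by a nearby rational, keeping $\eta=1$ if $a=\infty$, and take $r$ slightly below $s$. We then have $1-a(1-\eta)>b'\,\mathrm{kl}(\eta,r)>0$. Apply Lemma 2 with one row, $\pi=\mathrm{Bernoulli}(\eta)$, and $\ell$ slightly below $1/\mathrm{kl}(\eta,r)$. Any of the resulting elements has $E=(1-\eta)L$, which gives rate $b'$.

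(b) Apply Lemma 3 to the $Q$ columns of $\Omega$. The claim follows because $-K\ln(1-s/K)\to s<1/b'$.

(c) Regard the columns as the elements of a single row. Apply Lemma 2 with $p=1-q$, with $r$ slightly below $p$, and with $\pi=\mathrm{Bernoulli}(1-\eta)$ for a rational $\eta$ close to $\beta q$. Answer with the complement of each set, labeled 0. These answers have weight at least $q$. The final column lies in $\eta L$ of them, so $E=K\eta L$.

Taking $\ell$ slightly below $1/D_1$ gives rates arbitrarily close to $(1-a\beta s)/(K\,\mathrm{kl}(\beta q,q))$. As $K\to\infty$, this tends to $(1-a\beta s)/\Delta(\beta s,s)$. The limit is at least $b$, since

$$0<\Delta(\beta s,s)=s(1-\beta)-a\lambda\beta s\le\lambda(1-a\beta s).$$

(d) The condition $F(s)\ge0$ says that $1-a\nu(0)+\tau/s\ge b(\Delta(u,s)+\tau)$. By continuity, we can replace $\nu$ by a rational distribution with the same support, and choose $0<\sigma<s^-<s<s^+$, so that

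$$\frac{1-a\nu(0)+\tau/s^+}{\Delta(u,\sigma)+\tau}>b'. \tag{4.5}$$

Here $u$ and $\tau$ refer to the new $\nu$.

Let $\pi$ draw $c$ from $\nu$ and put ones in a uniformly random set of $c$ coordinates. Set $r=\sigma/K$ and $p=s^-/K$. By (4.3), as $K\to\infty$,

$$KD_1\to\Delta(u,\sigma),\qquad D_K=\mathrm{KL}\bigl(\nu\|\mathrm{Binomial}(K,\sigma/K)\bigr)\to\Delta(u,\sigma)+\tau.$$

Take $\ell=(K-1)/D_K$ and $\gamma=1-\ell D_1-1/K$. Then $K-\ell D_K=1$ and $\gamma\to\tau/(\Delta(u,\sigma)+\tau)>0$. Thus (4.2) holds for large $K$.

The routine first plays the strategy of Lemma 2 with label 1. It then shrinks the live set to the $\lceil Q^\gamma\rceil$ disjoint transversals and plays the strategy of Lemma 3 with $q=s^+/K$. The surviving transversal has exactly $\nu(0)L$ errors, all from the first phase. Hence

$$T-aE\ \ge\ \Bigl(\ell\bigl(1-a\nu(0)\bigr)+\frac{\gamma}{-\ln(1-s^+/K)}\Bigr)\ln Q-O(1),$$

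where the $O(1)$ term does not depend on $Q$. The coefficient of $\ln Q$, divided by $K$, tends to the left side of (4.5). □

These routines reduce the lower bounds to an inequality in one variable.

**Theorem 2.** *Suppose that $\lambda<s^*<1$, that $s^*+(1-s^*)\beta\ge e^{-\lambda}$, and that $F\ge0$ on $[\lambda,s^*]$. Then $(a,b')$ is forced with one-sided errors for every $0<b'<b$.*

**Proof.** Fix a rate strictly between $b'$ and $b$. Lemma 4(b) supplies routines for $[0,\lambda)$. By compactness, finitely many of the intervals $(s^-,s^+)$ from Lemma 4(d) cover $[\lambda,s^*]$. Take $K$ large enough for all of them. Lemma 4(a) supplies the one-row routine, and Lemma 1 applies. □

## 5. Lower bounds for linear threshold algorithms

### 5.1. The noise-free case

**Theorem 3.** *There is a constant $C$ such that, for all $k\ge C$ and $n\ge Ck$, every linear threshold algorithm makes at least*

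$$2.46\,k\ln(n/k)$$

*mistakes on some sequence consistent with a $k$-literal monotone disjunction.*

**Proof.** We apply Theorem 2 with $a=\infty$, $\lambda=0.4065$ and $s^*=2/3$. Then $b=1/\lambda>2.46$. Also $s^*>e^{-\lambda}$, because $\ln(3/2)<0.4055$. Take

$$\nu(1)=0.91,\qquad\nu(2)=0.085,\qquad\nu(3)=0.005.$$

The mean is $u=1.095$, and

$$\tau=u-u\ln u+0.91\ln0.91+0.085\ln0.17+0.005\ln0.03\in(0.7416,\,0.7417).$$

The function $F$ is decreasing, since

$$s^2F'(s)=us-s^2-\lambda\tau\le u^2/4-\lambda\tau<0.2998-0.3014<0.$$

Finally, $\Delta(u,2/3)<0.1151$ and $(1-3\lambda/2)\tau<0.2895$. Therefore $F(2/3)>0.4065-0.1151-0.2895>0$. □

Since $2.46/e>0.9$, Theorem 10 of [7] is within ten percent of the best possible for linear threshold algorithms. Since $2.46\ln2>1.7$, each such algorithm is more than $1.7$ times worse than Halving in the worst case, once $k$ and $n/k$ are large.

### 5.2. One-sided errors

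Here the two-phase routine matches the upper bound.

**Theorem 4.** *Let $1<a\le2$. Every pair $(a,b')$ with $0<b'<a/\ln a$ is forced with one-sided errors. Consequently, $a/\ln a$ is the least $b$ for which a linear threshold algorithm can guarantee $M\le aA+b\,k\ln(n/k)$ for all $n$, all $k$ and all sequences with one-sided errors.*

**Proof.** Put $u=\ln a$, $\lambda=u/a$ and $\delta=u-\lambda=(a-1)\lambda$. Then $\beta=1/a$ and $0<\delta<0.35$. Let $\nu=\mathrm{Bernoulli}(u)$, so that

$$\tau=u+(1-u)\ln(1-u).$$

Set $z^*=2/(2-\delta)$ and $s^*=\lambda z^*$. Since $\lambda\le1/e$, we have $\lambda<s^*<1$. Moreover,

$$a\bigl(s^*+(1-s^*)\beta\bigr)=1+\delta z^*=\frac{2+\delta}{2-\delta}\ge e^\delta=ae^{-\lambda}.$$

It remains to check that $F(\lambda z)\ge0$ for $1\le z\le z^*$. Substituting in (4.4) and using $\ln z\ge2(z-1)/(z+1)$ gives

$$F(\lambda z)=u\ln z-\lambda(z-1)-\Bigl(1-\frac1z\Bigr)\tau\ \ge\ \Bigl(1-\frac1z\Bigr)\bigl(g(z)-\tau\bigr),$$

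where $g(z)=2uz/(z+1)-\lambda z$. The function $g$ is concave, and $g(1)=\delta$. Appendix B shows that

$$\tau\le0.955\,\delta\le g(z^*). \tag{5.1}$$

Hence $g\ge\tau$ on $[1,z^*]$, and Theorem 2 gives the first claim. Theorem 1 then gives the second. □

For example, Normalized Winnow with promotion factor 2 makes at most $2A+2k\log_2(n/k)$ mistakes under one-sided errors. No linear threshold algorithm can keep the first coefficient and lower the second. The direct algorithm of Section 3 lowers the second by more than a quarter when $n/k$ is large.

### 5.3. General attribute errors

**Theorem 5.** *Let $1<a<\infty$ and $b>0$. The pair $(a,b)$ is forced whenever*

$$e^{-1/b}-1/b<e^{-a/b}. \tag{5.2}$$

**Proof.** Condition (5.2) survives a small increase of $b$, so it suffices to show that $(a,b')$ is forced for every $0<b'<b$. Put $s^*=(e^{-\lambda}-\beta)/(1-\beta)$, which lies in $(0,1)$. Then $s^*+(1-s^*)\beta=e^{-\lambda}$, and (5.2) gives $s^*(1-\beta)<\lambda$. Apply Lemma 1 with the single interval $[0,s^*)$, using parts (a) and (c) of Lemma 4 at a rate between $b'$ and $b$. □

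Because $e^{-1/b}>1-1/b$, every pair on the Weighted Majority curve (3.2) satisfies (5.2). Thus no linear threshold algorithm attains any of these pairs.

The boundary of (5.2) is $a=2+3/(2b)+O(b^{-2})$ as $b\to\infty$. So as $a\downarrow2$, a linear threshold algorithm needs $b\ge(3/2-o(1))/(a-2)$. Theorem 9 of [7] has $b\sim2/(a-2)$, which can therefore be improved by at most a quarter in this limit.

## 6. Conclusions

Most of the gap between the bounds for direct and indirect algorithms in the noise-free case remains when all computational limits are removed and only the linear threshold prediction is kept. With one-sided errors and $1<a\le2$, all of it remains. Determinism matters here. Predicting with a uniformly random consistent disjunction gives at most $\ln\binom nk$ expected mistakes on any fixed noise-free sequence.

We have not determined the noise-free constant for linear threshold algorithms, which lies between $2.46$ and $e$. The obstacle is the term $\tau$ in (4.3). It measures how much faster the positive examples consume candidates than variables, and the negative phase has to recover this difference. The routine used in Theorem 4 can recover all of it only when $\tau\le\delta$, which fails once $a$ exceeds about $2.08$. Whether a learner can exploit the remainder is open.

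## Appendix A. Proof of Lemma 2

The second moment calculation below is that of the covering lemmas of network information theory [5, Chapter 8]. Extracting disjoint copies by counting intersecting pairs is familiar from random graphs [3]. The last step adapts the method of conditional probabilities [6].

Let $L$ be the largest multiple of the common denominator of $\pi$ that is at most $\ell\ln Q$. We first consider random sets $X_1,\dots,X_L$, each containing each element independently with probability $r$. Call a transversal *good* if it has type $\pi$.

Let $P_j$ be the probability that $j$ given elements from distinct rows have joint type $\pi_j$. The standard estimate for the probability of a type class [4, Section 11.1] gives

$$P_j\ge(L+1)^{-2^j}e^{-LD_j}\ge Q^{-\ell D_j-o(1)}. \tag{A.1}$$

The entropy of $\pi_j$ is concave in $j$. Indeed, its increments are conditional entropies, and by symmetry they do not increase. Since $D_j$ is a linear function of $j$ minus this entropy, $j-\ell D_j$ is concave. Its minimum $\gamma'$ over $j\in[K]$ is therefore attained at $j=1$ or $j=K$. By (4.2), $\gamma'>\gamma$.

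Choose $L^2$ disjoint subarrays of $\Omega$, each with $K$ rows of $R=\lfloor Q/L^2\rfloor$ elements. In one subarray, let $Z$ be the number of good transversals. Let $Y$ be the number of ordered pairs of good transversals that intersect, including equal pairs. Then $\mathbb EZ=R^KP_K$.

Suppose that two transversals share exactly $j\ge1$ elements, and condition on the memberships of these elements in all $L$ sets. If their joint type is not $\pi_j$, neither transversal is good. Otherwise the two are good independently. Each is then good with probability $P_K/P_j$, because all sequences of type $\pi_j$ differ only by a permutation of the steps. So both are good with probability $P_K^2/P_j$, and (A.1) gives

$$\mathbb EY\le\varepsilon(\mathbb EZ)^2,\qquad\text{where}\quad\varepsilon=\sum_{j=1}^K\binom Kj\frac1{R^jP_j}\le Q^{-\gamma'+o(1)}.$$

Disjoint transversals are independent, so $\operatorname{Var}Z\le\mathbb EY$. For large $Q$, the inequalities of Chebyshev and Markov show that, with probability at least $1-4\varepsilon-1/4\ge1/2$,

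$$Z\ge\tfrac12\,\mathbb EZ\qquad\text{and}\qquad Y\le4\varepsilon(\mathbb EZ)^2.$$

By Turán's theorem, a graph with $Z$ vertices and average degree $\bar d$ has an independent set of size at least $Z/(\bar d+1)$ (see [1]). The intersection graph of the good transversals has $\bar d+1=Y/Z$. On the event above there are thus at least $Z^2/Y\ge1/(16\varepsilon)\ge Q^\gamma$ disjoint good transversals.

Call it a *failure* if $\Omega$ does not contain $\lceil Q^\gamma\rceil$ disjoint good transversals. The subarrays are independent, so the probability of failure is at most $2^{-L^2}$.

We now choose the sets on-line. Let $f_i$ be the conditional probability of failure given the first $i$ chosen sets, with the remaining sets random. Whatever vector $v$ is shown next, a random set has expected weight $r$. By Markov's inequality, it has weight at most $p$ with probability at least $\kappa=1-r/p>0$. The average of $f_{i+1}$ over the random set is $f_i$. Hence some set of weight at most $p$ has $f_{i+1}\le f_i/\kappa$, and the strategy chooses it.

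For large $Q$ we obtain $f_L\le\kappa^{-L}2^{-L^2}<1$. Since $f_L$ is either 0 or 1, failure does not occur. □

## Appendix B. Details of the proof of Theorem 4

We prove (5.1) for $0<u\le\ln2$. Recall that $\delta=u(1-e^{-u})$.

The ratio $\tau/u^2=\sum_{j\ge2}u^{j-2}/(j(j-1))$ increases with $u$, while $\delta/u^2=(1-e^{-u})/u$ decreases. So $\tau/\delta$ is largest at $u=\ln2$. There $\tau<0.3307$ and $\delta>0.3465$, which gives $\tau\le0.955\,\delta$.

For the second inequality, substitute $z^*=2/(2-\delta)$ and $\lambda=u-\delta$:

$$g(z^*)=\frac{4u}{4-\delta}-\frac{2\lambda}{2-\delta}=\delta\Bigl(1-\frac{2u-4\delta+\delta^2}{8-6\delta+\delta^2}\Bigr).$$

The last fraction is at most $0.045$ provided that $2u\le0.36+3.73\,\delta-\delta^2$. Since $\delta<0.35$, it is enough to show that $2u\le0.36+3.38\,\delta$.

As a function of $u$, $\delta$ is convex on $[0,2]$. Its tangent at $u=0.4$ gives $\delta\ge0.5978\,u-0.1073$. Hence $2u\le0.359+3.35\,\delta$, as required. □
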